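# A SHORT PROOF OF CONSISTENCY FOR SCORE FUNCTION RULES IN STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sellke (1986) proved that score function rules, which include the nonadaptive logit and probit maximum likelihood recursions, converge almost surely in quantal response problems. His theorem is derived here, at full strength, by applying one sample path inequality at the first crossing of a curved boundary. The same inequality proves his conjecture on weakening the derivative assumption in the case of a monotone regression function.

## 1. Introduction and Summary

An experiment run at level $x\in\mathbb R$ gives the response 1 with unknown probability $M(x)$, and the response 0 otherwise. Given $0<p<1$, we wish to choose successive levels $x_1,x_2,\ldots$ which approach a point $\theta$ with $M(\theta)=p$. Two conditions on $M$ will be considered. The weaker is

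$$(1.1)\qquad (x-\theta)\{M(x)-p\}\ge 0\quad\text{for all }x,$$

and the stronger is

$$(1.2)\qquad \inf_{\delta\le |x-\theta|\le 1/\delta}(x-\theta)\{M(x)-p\}>0\quad\text{for all }0<\delta<1.$$

Wu (1985, 1986) proposed taking each observation at the current maximum likelihood estimate of $\theta$ under a working model. Sellke (1986) placed the nonadaptive procedures of this kind in a larger class, the score function rules. He showed that these rules converge under (1.1) and are consistent under (1.2), whether or not the working model is correct.

Later, Ying and Wu (1997) obtained consistency and asymptotic normality for several location models, and showed that truncation makes the recursion robust to misspecification. Chang and Ying (2009) treated correctly specified logistic models in adaptive testing. For general score function rules, the only earlier proof known to us is Sellke's.

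That proof rests on an upcrossing lemma. The lemma uses an infinite family of reflected random walks, a supermartingale bound for each walk, and an induction over doubly exponential time scales. A further argument excludes escape to infinity. The proof below needs one $L^2$-bounded martingale at a given level and no induction, and a single count excludes both oscillation and escape.

Several ingredients are borrowed. From Sellke come the ideas of counting only the observations above a level and of using the steepness which past observations give to the score function. Our curved boundary takes the place of his sequence of levels. The argument against an incorrect limit is Wu's. Controlling the noise first and then reasoning along a fixed path is a classical method; see Blum (1954) and Ljung (1978). Chang and Ying (2009) also combine a normalized martingale with record times to prove boundedness in their setting.

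Section 2 defines the rules and records three elementary properties. Section 3 proves Sellke's main theorem, and Section 4 proves part of his conjecture. His separate theorem on Poisson recursion is not treated.

## 2. Score Function Rules

For $y=0,1$, let $f(\cdot,y)$ be a nondecreasing real function, continuous at 0, with $f(0,y)=y-p$. Let $S^{(0)}$ be an increasing real function, possibly random. The associated score function rule is

$$(2.1)\qquad S^{(n)}(t)=S^{(0)}(t)+\sum_{i=1}^n f(t-x_i,Y_i),\qquad x_{n+1}=\inf\{t:S^{(n)}(t)\ge0\}.$$

Sellke imposes conditions on $S^{(0)}$ at $\pm\infty$ which make every $x_n$ finite. We assume only this finiteness. The responses $Y_n\in\{0,1\}$ satisfy $E(Y_n\mid\mathcal F_{n-1})=M(x_n)$, where $\mathcal F_n$ is generated by $S^{(0)},Y_1,\ldots,Y_n$. For example, logit recursion has $f(t,y)=y-G(-t)$, where $G$ is a logistic c.d.f. with $G(0)=p$.

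Put

$$g(s)=\min_{y=0,1}\{f(s,y)-f(0,y)\}.$$

This function is nondecreasing and continuous at 0, and $g(0)=0$.

*Signs.* Since the score functions are increasing,

$$(2.2)\qquad S^{(n-1)}(t)\le0\ \text{ for }t<x_n,\qquad S^{(n-1)}(t)\ge0\ \text{ for }t>x_n.$$

We use nothing else about the choice of $x_n$, except that it is $\mathcal F_{n-1}$-measurable.

*Symmetry.* Replace $x_n,\ \theta,\ Y_n,\ p$ by $-x_n,\ -\theta,\ 1-Y_n,\ 1-p$, and replace $M(x),\ f(t,y),\ S^{(n)}(t)$ by $1-M(-x),\ -f(-t,1-y),\ -S^{(n)}(-t)$. This preserves (2.2), the formula for $S^{(n)}$, and the hypotheses on $M$ and $f$ in the theorems below. It therefore suffices to argue to the right of $\theta$.

*Steepness.* Suppose that $f$ is strictly increasing at 0, meaning that $f(-s,y)<f(0,y)<f(s,y)$ for $s>0$ and $y=0,1$. Then for any $a<b$ there are $\varepsilon,\eta>0$ such that

$$(2.3)\qquad f(t-x,y)-f(a-x,y)\ge\varepsilon\quad\text{whenever } t\ge b,\ \ a\le x\le t+\eta,\ \ y=0,1.$$

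To see this, let $h=(b-a)/2$. Choose $\varepsilon$ with $|f(\pm h,y)-f(0,y)|\ge2\varepsilon$ for both $y$, and then $\eta$ with $g(-\eta)\ge-\varepsilon$. If $x\le a+h$, the difference in (2.3) is at least $f(h,y)-f(0,y)\ge2\varepsilon$. Otherwise it is at least $f(-\eta,y)-f(-h,y)\ge\varepsilon$.

## 3. Convergence and Consistency for Quantal Response

**Theorem 1** (Sellke). *Suppose that $f(\cdot,0)$ and $f(\cdot,1)$ have positive right and left derivatives at 0. Under (1.1), $x_n$ has a finite limit almost surely. Under (1.2), the limit is almost surely $\theta$.*

The plan is as follows. Over the first $k$ observations above a fixed level, the accumulated noise is $O(k^{2/3})$. A sequence crossing the curve $L-k^{-1/4}$ for the first time lies at least $k^{-1/4}$ above its first $k/16$ terms. Those terms then add an amount of order at least $k^{3/4}$ to the score, which the noise cannot cancel. Lemma 1 makes the comparison precise and allows for returns below the fixed level.

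Given $a>\theta$, call an index $i$ a *visit* if $x_i\ge a$, and call a maximal run of consecutive visits an *excursion*. Let $N_n$ be the number of visits $i\le n$.

**Lemma 1.** *Assume (1.1). Almost surely, for every rational $a>\theta$ there is a finite $C$ with the following property. Let $a\le t<x_n$, and let $m$ be the last index before $n$ with $x_m<a$, or $m=0$ if there is none. Then*

$$(3.1)\qquad \sum_{i\le m}\{f(t-x_i,Y_i)-f(a-x_i,Y_i)\}+\sum_{m<i<n}\{g(t-x_i)+M(x_i)-p\}\le C N_n^{2/3}.$$

**Proof of Lemma 1**

Let $W_j$ be the sum of $Y_i-M(x_i)$ over the visits $i\le j$. By the bound proved in the Appendix, there is almost surely, for each rational $a$, a finite $K$ with $|W_j|\le KN_j^{2/3}$ for all $j\ge0$.

Write $\Sigma_1$ and $\Sigma_2$ for the two sums in (3.1). Since $S^{(0)}$ is increasing, $S^{(m)}(t)\ge S^{(m)}(a)+\Sigma_1$. Using (2.2) and $f(s,y)\ge g(s)+y-p$, we get

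$$0\ \ge\ S^{(n-1)}(t)\ \ge\ S^{(m)}(a)+\Sigma_1+\Sigma_2+W_{n-1}-W_m.$$

If $m\ge1$, then $x_m<a$, so (2.2) gives $S^{(m)}(a)\ge f(a-x_m,Y_m)\ge-1$. As $N_n\ge1$, (3.1) holds with $C=2K+1+|S^{(0)}(a)|$. ∎

**Proof of Theorem 1**

The derivative assumption implies that $f$ is strictly increasing at 0, and that $g(s)\ge cs$ for some $c>0$ and all small $s\ge0$. Fix a path on which Lemma 1 holds, and let $\ell=\liminf x_n$ and $u=\limsup x_n$. We claim that

$$(3.2)\qquad u>\theta\quad\text{implies}\quad \ell=u<\infty.$$

Suppose not. Then $u=\infty$, or $\max(\theta,\ell)<u<\infty$. Choose $\theta<a<b<u$ with $a$ rational, and with $a>\ell$ in the second case. Take $\varepsilon$ and $\eta$ from (2.3). For each visit $i$, set

$$w_i=x_i+N_i^{-1/4}.$$

There are infinitely many visits, so $\limsup w_i=u$. We select infinitely many visits $n$, each with a level $L$, as follows.

* If $u=\infty$, let $L\to\infty$, and let $n$ be the first visit with $w_n>L$.
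* If $u<\infty$, fix $L$ with $\max(b,u-\eta)<L<u$. Every excursion is finite because $\ell<a$, so infinitely many excursions contain a visit with $w_i>L$. Let $n$ be the first such visit in each of them.

Put $k=N_n$ and $t=L-k^{-1/4}$, so that $t<x_n$. Along the selected visits $k\to\infty$, and eventually $t\ge b$. For large $k$, the number of visits $i<n$ with $x_i>t+\eta$ is at most a constant $J$. Indeed, in the first case every earlier visit has $x_i<L\le t+\eta$, and in the second case $t+\eta\to L+\eta>u$.

Now apply (3.1). For $m<i<n$ the choice of $n$ gives $w_i\le L$, that is,

$$(3.3)\qquad t-x_i\ \ge\ N_i^{-1/4}-k^{-1/4}\ \ge\ 0.$$

By (1.1) and the monotonicity of $f$, every term in (3.1) is therefore nonnegative. Keep only the terms of the visits with $N_i\le k/16$. Those with $i\le m$ are at least $\varepsilon$ by (2.3), with at most $J$ exceptions. Those with $i>m$ are at least $g(k^{-1/4})$ by (3.3). Hence, for large $k$,

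$$(k/16-1-J)\,\min(\varepsilon,\,ck^{-1/4})\ \le\ Ck^{2/3}.$$

The left side has order $k^{3/4}$, a contradiction. This proves (3.2).

By symmetry, almost surely $\ell<\theta$ implies $u=\ell>-\infty$. If neither $u>\theta$ nor $\ell<\theta$, then $\ell=u=\theta$. Thus $x_n$ has a finite limit in every case.

Finally, assume (1.2), and suppose that $x_n\to u>\theta$. For some $\gamma>0$ we have $M(x_i)-p\ge2\gamma$ for all large $i$. Choose a rational $a\in(\theta,u)$ so near $u$ that $g(a-x_i)\ge-\gamma$ for all large $i$. Apply (3.1) with $t=a$. The first sum vanishes and $m$ is eventually constant, so

$$\gamma n-O(1)\le Cn^{2/3},$$

which is impossible. A limit below $\theta$ is excluded by symmetry. ∎

## 4. Consistency Without Derivatives

Sellke (1986, Section 3) conjectured that strict increase of $f$ at 0 is enough for consistency. Lemma 1 gives the following partial answer, which is not needed for Theorem 1.

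**Theorem 2.** *Suppose that $f$ is strictly increasing at 0 and that (1.2) holds. Then $x_n\to\theta$ almost surely on the event that $\{x_n\}$ is bounded. If also*

$$(4.1)\qquad \inf_{|x-\theta|\ge\delta}|M(x)-p|>0\quad\text{for all }\delta>0,$$

*then $x_n\to\theta$ almost surely.*

**Remark.** When $M$ is nondecreasing, (4.1) follows from (1.2), so the conjecture holds in that case. We do not decide whether (1.2) alone forces boundedness for such $f$.

**Proof of Theorem 2**

Fix a path on which Lemma 1 holds. By symmetry, it suffices to reach a contradiction when $u=\limsup x_n>\theta$ and either $u<\infty$ or (4.1) holds. Choose $\theta<a<b<u$ with $a$ rational. Under either assumption, $M(x_i)-p$ has a positive lower bound over all visits. Decrease $\varepsilon$ and then $\eta$ in (2.3), so that $M(x_i)-p\ge2\varepsilon$ at every visit and $g(-\eta)\ge-\varepsilon$.

If $u=\infty$, let $t\to\infty$ and let $n$ be the first index with $x_n>t$. If $u<\infty$, fix $t$ with $\max(b,u-\eta)<t<u$, and let $n$ run through the indices with $x_n>t$. In both cases $N_n\to\infty$.

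Once $t\ge b$, every visit $i<n$ with $x_i\le t+\eta$ contributes at least $\varepsilon$ to (3.1), whichever sum it belongs to. In the first case there are no other visits before $n$. In the second case the others lie in a fixed finite set, and their terms are bounded below because $t$ is fixed. Indices which are not visits contribute nonnegative terms. Therefore $\varepsilon N_n-O(1)\le CN_n^{2/3}$, a contradiction. ∎

## Appendix

The following is a standard form of the martingale strong law. Its proof uses only the fact that an $L^2$-bounded martingale converges almost surely.

**A Martingale Bound.** *Fix $a$, and define $N_n$ and $W_n$ as in Section 3, with $N_0=W_0=0$. Almost surely there is a finite $K$ such that $|W_n|\le KN_n^{2/3}$ for all $n$.*

**Proof.** Let $T_n$ be the sum of $N_i^{-2/3}\{Y_i-M(x_i)\}$ over the visits $i\le n$. Since $x_i$ and $N_i$ are $\mathcal F_{i-1}$-measurable, $T_n$ is a martingale. Distinct visits have distinct values of $N_i$, so $ET_n^2\le\sum_{k\ge1}k^{-4/3}<\infty$. Hence $K=2\sup_n|T_n|$ is almost surely finite. Summation by parts gives

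$$|W_n|=\Big|\sum_{i=1}^n\big(N_i^{2/3}-N_{i-1}^{2/3}\big)(T_n-T_{i-1})\Big|\le KN_n^{2/3}.\qquad ∎$$

## Bibliography

Blum, J. R. (1954). Approximation methods which converge with probability one. *Ann. Math. Statist.* 25, 382–386.

Chang, H.-H. and Ying, Z. (2009). Nonlinear sequential designs for logistic item response theory models with applications to computerized adaptive tests. *Ann. Statist.* 37, 1466–1488.

Ljung, L. (1978). Strong convergence of a stochastic approximation algorithm. *Ann. Statist.* 6, 680–696.

Sellke, T. (1986). Consistency of maximum likelihood recursion in stochastic approximation. Technical Report 86-6, Department of Statistics, Purdue University.

Wu, C. F. J. (1985). Efficient sequential designs with binary data. *J. Amer. Statist. Assoc.* 80, 974–984.

Wu, C. F. J. (1986). Maximum likelihood recursion and stochastic approximation in sequential designs. In *Adaptive Statistical Procedures and Related Topics* (J. Van Ryzin, ed.), IMS Lecture Notes–Monograph Series.

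Ying, Z. and Wu, C. F. J. (1997). An asymptotic theory of sequential designs based on maximum likelihood recursions. *Statist. Sinica* 7, 75–91.
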